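# Recurrence and Inadmissibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much recurrence is needed for the uniform-prior predictive density of a location model to be admissible under Kullback–Leibler loss. Takanashi and McAlinn assert that, for infinitely divisible laws, the Bayes risk difference is a Dirichlet form, so that recurrence alone suffices. We show that both assertions fail, and we replace them by results that need neither symmetry nor infinite divisibility. When the risk is finite, admissibility holds if the truncated Green function grows at least like $\sqrt{\log t}$ in $\mathbb R^1$, or like $\log\log\log t$ in $\mathbb R^2$. Both rates are optimal. In $\mathbb R^2$, recurrence and a logarithmic moment of any order greater than one imply admissibility, and order one is not enough. In $\mathbb R^1$, a first moment is enough, but no smaller power is.

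*MSC:* Primary 62C15; secondary 60J46, 60G50, 62C10.

*Keywords:* Admissibility, Bayesian predictive distribution, Dirichlet form, Green function, recurrence.

## 1. Introduction

Two classical problems change their answer between dimensions two and three. In statistics, the usual estimator of a Gaussian mean ceases to be admissible [15]. In probability, Brownian motion ceases to be recurrent. We ask how far this agreement extends for prediction beyond the Gaussian case.

Brown [2] explained the agreement for the Gaussian mean, and Johnstone [9] treated the Poisson mean. Eaton [5] showed that recurrence is sufficient in general models, for a class of losses modelled on bounded quadratic loss. For Kullback–Leibler (KL) loss, admissibility in dimensions one and two was proved by Brown, George and Xu [3] for Gaussian models, and by Li and Komaki [10] for Gamma models.

The closest work is by Takanashi and McAlinn. For symmetric infinitely divisible location models, [16, Theorem 2.1] states that the Bayes risk difference equals a Dirichlet form. From this they infer that admissibility is equivalent to recurrence. Their sequel [17, Theorems 1 and 2] states the same without symmetry.

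Our contribution concerns the implication from recurrence to admissibility. It is false, even for spherically symmetric infinitely divisible laws with finite risk. We prove an inequality with a weighted Dirichlet form that holds for every location model with finite risk. It yields the optimal Green function growth rates and the optimal moment exponents under which the implication is true.

Several ingredients come from earlier work. Testing against a squared cutoff is the usual Caccioppoli argument, used here as in Blyth's method [1]. The Fourier estimate of the Green function goes back to Chung and Fuchs [4]. Passing from level sets of a characteristic function to dual sets by Plancherel's identity is an idea of Halász [8]. Recurrent walks with widely separated jump sizes are due to Shepp [14]. For other losses, Perng [11] and Fox [6] showed that best invariant procedures can be inadmissible when moment conditions fail.

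### 1.1. Notation

Lebesgue measure is $\mathsf m$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. Positive constants $c,C$ may change from line to line, and may depend on the model unless stated otherwise. We write $f\asymp g$ if $cf\le g\le Cf$.

## 2. Main Results

### 2.1. Bayes risk difference and the predictive random walk

Let $\xi,\xi'$ be independent with an arbitrary density $p$ on $\mathbb R^d$. We observe $X=\theta+\xi$ and predict $Y=\theta+\xi'$. A predictive density $q(y|x)$ has risk
$$
\mathcal R(\theta,q)=\mathbb E_\theta\log\frac{p(Y-\theta)}{q(Y|X)}\in[0,\infty].
$$
It is admissible if no predictive density has risk that is nowhere larger and somewhere smaller.

Let $r$ be the density of $W=\xi'-\xi$, and let $\chi(z)=|\mathbb Ee^{i\langle z,\xi\rangle}|^2$ be its characteristic function. The uniform prior gives the best equivariant rule $\hat p^U(y|x)=r(y-x)$, with constant risk $\mathcal R_U$.

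Admissibility requires $\mathcal R_U<\infty$, since otherwise $q(y|x)=p(y)$ dominates. The risk is finite if $p$ is bounded and $\mathbb E\log^+\|\xi\|<\infty$, because $-\mathbb E\log r(W)\le-\mathbb E\log f(W)<\infty$ for a Cauchy density $f$.

Let $Z_n$ be the random walk from $0$ with transition density $\hat p^U$. Its truncated Green function is
$$
G(t)=\sum_{0\le n<t}\mathbb P(\|Z_n\|\le1).
$$
The walk is recurrent if $G(t)\to\infty$, which forces $d\le2$. For infinitely divisible $p$, it is the skeleton of the Lévy process in [16, 17], and one is recurrent exactly when the other is [13, Section 35].

Let $\mathcal E$ be the Dirichlet form of that process. For an integrable prior density $\pi$, with Bayes rule $\hat p^\pi$ and marginal $M^\pi=\pi*p$, the identity asserted in [16, 17] is
$$
\mathcal D(\pi):=\int\{\mathcal R_U-\mathcal R(\theta,\hat p^\pi)\}\pi(\theta)\,d\theta=\mathcal E\big(\sqrt{M^\pi},\sqrt{M^\pi}\big).\tag{1}
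$$
For $p=N(0,I)$ and $\pi=N(0,\tau I)$, the two sides are $\frac d2\log\frac{1+\tau}{1/2+\tau}$ and $\frac{d}{4(1+\tau)}$. Thus (1) is not exact. Corollary 2.4 shows that it cannot be repaired by an inequality with a constant factor.

### 2.2. An inequality between risk improvement and a weighted Dirichlet form

Write $\nabla_\xi u(x)=u(x-\xi)-u(x)$. The following takes the place of (1).

**Theorem 2.1.** *Suppose that $\mathcal R(\theta,q)\le\mathcal R_U<\infty$ for all $\theta$. Put $\bar q=(q+\hat p^U)/2$ and*
$$
\sigma(x)=\mathsf{KL}\big(\hat p^U(\cdot|x)\,\big|\,\bar q(\cdot|x)\big)\in[0,\log2].
$$
*For every integrable $u:\mathbb R^d\to[0,1]$ and every measurable $L:\mathbb R^d\to[1,\infty)$,*
$$
\int u^2\sigma\,dx\le14\,\mathbb E\int L\,(\nabla_\xi u)^2\,dx+4\int e^{-L}\sigma\,dx.\tag{2}
$$

For $L=1$, the first term on the right is a Dirichlet form, and recurrence allows it to be made small. The last term comes from outlying observations. Making it small requires a large weight $L$, which is why the rate of recurrence matters.

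### 2.3. Sufficient conditions for admissibility

Put
$$
\Lambda_1(t)=\sqrt{\log t},\qquad\Lambda_2(t)=\log\log\log t.
$$

**Theorem 2.2.** *Let $p$ be any density on $\mathbb R^d$, $d\in\{1,2\}$, for which $\mathcal R_U<\infty$ and the walk is recurrent. Each of the following conditions implies that $\hat p^U$ is admissible.*

1. *(Growth.) $\liminf_{t\to\infty}G(t)/\Lambda_d(t)>0$.*
2. *(Moments.) Either $d=1$ and $\mathbb E|\xi|<\infty$, or $d=2$ and $\mathbb E(\log^+\|\xi\|)^\beta<\infty$ for some $\beta>1$.*
3. *(Doubling.) $\mathsf m\{1-\chi\le2\lambda\}\le C\,\mathsf m\{1-\chi\le\lambda\}$ for all small $\lambda>0$.*

Condition 3 requires no rate of recurrence. It holds when $1-\chi(z)$ is comparable near zero to a regularly varying function of $\|z\|$ with positive index. In particular, $\hat p^U$ is admissible for every recurrent stable model, including the Cauchy model on the line, as asserted in [16, 17].

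### 2.4. Optimality of the conditions

**Theorem 2.3.** *There are spherically symmetric infinitely divisible laws with bounded densities such that $\mathcal R_U<\infty$, the walk is recurrent, and an explicit predictive density has risk strictly below $\mathcal R_U$ at every $\theta$. They can be chosen in either of the following ways.*

*(a) Given $d\in\{1,2\}$ and any function $g(t)=o(\Lambda_d(t))$, we have $G(t)\ge g(t)$ for all large $t$, and $\mathbb E\log^+\|\xi\|<\infty$.*

*(b) Given $\delta\in(0,1)$, we have $d=1$ and $\mathbb E|\xi|^\delta<\infty$.*

The proof is in Appendix D. The theorem shows that both rates in condition 1, and both moment exponents in condition 2, are best possible.

**Corollary 2.4.** *For these laws there is no $C$ such that $\mathcal D(\pi)\le C\,\mathcal E(\sqrt{M^\pi},\sqrt{M^\pi})$ for all proper priors.*

*Proof.* Both sides are homogeneous of degree one in $\pi$, so priors need not be normalized. Recurrence gives square integrable $f_n\ge0$ with $f_n\to1$ a.e. and $\mathcal E(f_n,f_n)\to0$ [7, Theorem 1.6.3]. Take $\pi_n=f_n^2$. The map $f\mapsto\mathcal E(\sqrt f,\sqrt f)$ is convex and translation invariant, so $\mathcal E(\sqrt{M^{\pi_n}},\sqrt{M^{\pi_n}})\le\mathcal E(f_n,f_n)\to0$. For the dominating rule $q$, Fatou's lemma gives $\liminf\mathcal D(\pi_n)\ge\int\{\mathcal R_U-\mathcal R(\theta,q)\}\,d\theta>0$. ∎

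## 3. Scales of the predictive random walk

For an irregular density, Euclidean balls need not describe the motion of the walk. We use the characteristic function instead. For $j\ge1$, define
$$
\psi(z)=\mathbb E(1-\cos\langle z,\xi\rangle),\qquad A_j=\{\psi\le16^{-j}\},\qquad V_j=\frac1{\mathsf m(A_j)},\qquad w_j=\frac{16^j}{V_j}.
$$
Each $A_j$ is a compact symmetric neighbourhood of zero. Informally, $V_j$ is the volume over which the walk has spread at time $16^j$, and $w_j$ is the contribution of that time scale to $G$. Set
$$
S(i,k)=\sum_{j=i}^kw_j,\qquad\Gamma_n=S(1,n).
$$

**Lemma 3.1.** *We have $\psi(z)\asymp1-\chi(z)\ge c\min(\|z\|^2,1)$, and*
$$
V_{j+1}\ge4^dV_j,\qquad w_{j+1}\le4^{2-d}w_j,\qquad G(16^n)\asymp\Gamma_n.
$$
*Also, for $t\ge1$ and with constants depending only on $d$,*
$$
G(t)\asymp\int_{\|z\|\le1}\frac{dz}{t^{-1}+1-\chi(z)}.\tag{3}
$$

**Lemma 3.2.** *There are Borel sets $K_j\uparrow\mathbb R^d$ with $\mathsf m(K_j)\le CV_j$ and the following property. For all $i\le k$, there is an integrable $u:\mathbb R^d\to[0,1]$, equal to one on $K_i$, such that*
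$$
\mathbb E\int(\nabla_\xi u)^2dx\le\frac C{S(i,k)},\qquad
\mathbb E\int_{K_l^c}(\nabla_\xi u)^2dx\le\frac{C\,16^{k-l}}{S(i,k)}\quad(l>k).
$$
*The constant does not depend on $i,k,l$.*

The proofs are in Appendices A and B.

**Example 1** (Normal distribution). Here $w_j\asymp4^{(2-d)j}$. Thus $G(t)\asymp\sqrt t$ for $d=1$ and $G(t)\asymp\log t$ for $d=2$.

**Example 2** (Cauchy and stable distributions). For index $\alpha$, we have $w_j\asymp16^{(1-d/\alpha)j}$, so recurrence means $d\le\alpha$. The Cauchy law on the line has $G(t)\asymp\log t$, well above the critical rate $\sqrt{\log t}$.

## 4. From Kullback–Leibler risk to a recursion

This section proves Theorems 2.1 and 2.2 in three steps:

1. Derive (2) from the risk inequality and the normalization of $\bar q$.
2. Turn (2) into a recursion for the mass of $\sigma$ on the sets $K_j$.
3. Show that the recursion has only the zero solution.

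*Proof of Theorem 2.1.* Let $\ell(x,y)=\log\{\bar q(y|x)/r(y-x)\}$ where $0<r(y-x)<\infty$, and let $\ell=0$ elsewhere. Then $\ell\ge-\log2$. Define
$$
b(x,v)=\mathbb E\,\ell(x,x-v+\xi')\ge-\log2.
$$
By convexity, $0\le\mathcal R(\theta,\bar q)\le\mathcal R_U$. Hence
$$
0\le\mathbb E\,b(\theta+\xi,\xi)\le\mathcal R_U.\tag{4}
$$
For fixed $x$, we have $\mathbb Eb(x,\xi)=-\sigma(x)$, and Jensen's inequality gives $\mathbb Ee^{b(x,\xi)}\le\mathbb Ee^{\ell(x,x+W)}\le1$. With $\phi(b)=e^b-1-b$, it follows that
$$
\mathbb E\,\phi(b(x,\xi))\le\sigma(x).\tag{5}
$$

Multiply (4) by $u(\theta)^2$, integrate, and substitute $x=\theta+\xi$. The integrals converge absolutely, by (4) and the lower bound on $b$. Adding $\int u^2\sigma\,dx=-\mathbb E\int u(x)^2b(x,\xi)\,dx$ gives
$$
\int u^2\sigma\,dx\le\mathbb E\int\{2u\nabla_\xi u+(\nabla_\xi u)^2\}\,b(x,\xi)\,dx.\tag{6}
$$

Since $\phi(b)\ge b^2/3$ for $b\ge-1$,
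$$
2u(\nabla_\xi u)b\le\tfrac12u^2\phi(b)+6(\nabla_\xi u)^2.
$$
Also $b\le L+2e^{-L}\phi(b)$. Indeed, for $b>L\ge1$ we have $b-L\le e^{b-L-1}$ and $\phi(b)\ge(1-2/e)e^b$. Insert these bounds in (6), and use (5) and $|\nabla_\xi u|\le1$:
$$
\int u^2\sigma\,dx\le\tfrac12\int u^2\sigma\,dx+\mathbb E\int(6+L)(\nabla_\xi u)^2dx+2\int e^{-L}\sigma\,dx.
$$
The left side is finite and $L\ge1$, so (2) follows. ∎

**Lemma 4.1.** *In the setting of Theorem 2.1, put $F_j=\int_{K_j}\sigma\,dx$. Then $(F_j)$ is nondecreasing, $0\le F_j\le CV_j$, and for all $i\le k$,*
$$
S(i,k)F_i\le C\sum_{j\ge1}16^{-j}\log\{2+S(i,k)F_{k+j}\}.\tag{7}
$$

*Proof.* The first assertions follow from $0\le\sigma\le\log2$. Write $S=S(i,k)$, take $u$ from Lemma 3.2, and put $L_j=\log(e+16^jSF_{k+j})$. Let $L=L_1$ on $K_{k+1}$, and $L=L_j$ on $K_{k+j}\setminus K_{k+j-1}$ for $j\ge2$. Then
$$
\mathbb E\int L(\nabla_\xi u)^2dx\le\frac CS\sum_{j\ge1}16^{-j}L_j,\qquad
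\int e^{-L}\sigma\,dx\le\frac1S\sum_{j\ge1}16^{-j}.
$$
Now apply (2), using $F_i\le\int u^2\sigma\,dx$ and $L_j\le Cj+\log(2+SF_{k+j})$. ∎

**Lemma 4.2.** *Suppose that $\sum_jw_j=\infty$ and that $(F_j)$ has the properties in Lemma 4.1. Then $F_j=0$ for all $j$ in each of the following cases:*

*(a) $d=1$ and $\Gamma_n\ge c\sqrt n$;*

*(b) $d=2$ and $\log(2+V_j)\le C16^{\vartheta j}$ for some $\vartheta\in(0,1)$;*

*(c) $\sup_jV_{j+1}/V_j<\infty$.*

The proof is in Appendix C.

*Proof of Theorem 2.2.* Let $q$ have risk at most $\mathcal R_U$ everywhere. If all $F_j$ vanish, then $\sigma=0$ a.e. In that case $q=\hat p^U$ a.e., and the two risks agree at every $\theta$. Recurrence gives $\sum w_j=\infty$, so it suffices to verify one case of Lemma 4.2.

Condition 3 gives (c), because $\psi\asymp1-\chi$.

Let $d=1$. Condition 1 gives (a) by Lemma 3.1. Condition 2 gives $\psi(z)\le C|z|$, hence $w_j\ge c$, and again (a).

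Let $d=2$. Under condition 2, for small $z$,
$$
\psi(z)\le\|z\|+2\,\mathbb P(\|\xi\|>\|z\|^{-1/2})\le C\{\log(1/\|z\|)\}^{-\beta}.
$$
So $A_j$ contains a ball of radius $\exp(-C16^{j/\beta})$, which gives (b).

Finally, assume condition 1 with $d=2$. Then $\Gamma_n\ge c\log\log n$ for large $n$, and $(w_j)$ is nonincreasing. If its limit is positive, then $V_j\le C16^j$ and (b) holds. Otherwise $\Gamma_j=o(j)$. For $n=j+\lceil1/w_j\rceil$ we get
$$
c\log\log n\le\Gamma_n\le\Gamma_j+1+w_1=o(j).
$$
Thus $\log(1/w_j)\le e^{o(j)}$, and (b) holds. ∎

## 5. Discussion

### 5.1. Generalization to several observations

Theorems 2.1 and 2.2 remain true with any finite numbers of past and future observations, and the future errors may have a different law. The risk must be finite, and the other conditions concern the density of one past observation.

To see this, take $X=X_1=\theta+\xi$. Let $U$ and $W$ collect the differences from $X_1$ of the other past observations and of the future observations, respectively. The law of $(\xi,U,W)$ does not depend on $\theta$, and $\hat p^U$ is given by the conditional density of $W$ given $U$. Write $\log(\bar q/\hat p^U)$ as $\ell(x,U,W)$, put $b(x,v)=\mathbb E[\ell(x,U,W)\mid\xi=v]$, and average $\sigma$ over $U$. Then (4)–(6) hold as before, and the rest of the proof is unchanged. In logarithmic coordinates, this includes the Gamma admissibility theorem [10, Theorem 2.3].

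### 5.2. Domination in recurrent models

When $X$ is far from a central region, the rule in Theorem 2.3 multiplies the predictive mass of that region by a large factor. A parameter in the region then gains the logarithm of this factor whenever $X$ is an outlier and $Y$ is not. Renormalization imposes a small loss on more distant parameters, and the same device repays them at the next scale. Long stretches between the scales make the walk recurrent without interrupting the repayments.

The conditions of Theorem 2.2 are optimal in the sense of Theorem 2.3. We do not claim that they are necessary for an individual density. An explicit test that decides every density remains open.

# Supplementary Material

## Appendix A. Proof of Lemma 3.1

Since $W$ has a density, some truncated second moment matrix of $W$ is positive definite. This gives $1-\chi(z)\ge c\|z\|^2$ near zero. Away from zero, $1-\chi$ is bounded below, by continuity, strict positivity and the Riemann–Lebesgue lemma.

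We have $1-\chi\le1-(1-\psi)^2\le2\psi$. For the converse, choose $R$ with $\mathbb P(\|\xi'\|\le R)\ge1/2$, and integrate
$$
1-\cos\langle z,\xi\rangle\le2(1-\cos\langle z,W\rangle)+2(1-\cos\langle z,\xi'\rangle)
$$
over that event. This gives $\psi/2\le2(1-\chi)+\min(4,R^2\|z\|^2)\le C(1-\chi)$.

The inequality $\psi(4z)\le16\psi(z)$ implies $4A_{j+1}\subset A_j$. This proves the bounds on $V_{j+1}$ and $w_{j+1}$.

Let $f=1_B*1_B$, where $B$ is the ball of radius $1/2$. The function $f$ is bounded, nonnegative and supported in the unit ball. Its Fourier transform $\hat f$ is nonnegative, integrable and bounded away from zero on the unit ball. The identities
$$
\mathbb Ef(Z_n)=(2\pi)^{-d}\int\hat f\chi^n\,dz,\qquad\mathbb E\hat f(Z_n)=\int f\chi^n\,dz
$$
therefore give $\mathbb P(\|Z_n\|\le1)\asymp\int_{\|z\|\le1}\chi^n\,dz$. Summing over $n<t$ proves (3).

Finally, $(16^{-n}+\psi)^{-1}\asymp1+\sum_{j=1}^n16^j1_{A_j}$, and all but finitely many $A_j$ lie in the unit ball. Hence $G(16^n)\asymp\Gamma_n$. ∎

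## Appendix B. Proof of Lemma 3.2

Define
$$
\omega_j(x)=\Big\{V_j\int_{A_j}(1-\cos\langle z,x\rangle)\,dz\Big\}^{1/2},\qquad
\rho_j=4\sum_{l\ge j}3^{l-j}\omega_l.
$$
The function $\omega_j(x)$ is a multiple of the $L^2(A_j)$ norm of $1-e^{i\langle\cdot,x\rangle}$. It is therefore even and subadditive, and so is $\rho_j$.

Lemma 3.1 gives $A_j\subset\{\|z\|\le C4^{-j}\}$, and the definition of $A_j$ gives $\mathbb E\omega_j(\xi)^2\le16^{-j}$. Consequently,
$$
\rho_j\ge3\rho_{j+1},\qquad\rho_j(x)\le C4^{-j}\|x\|,\qquad\mathbb E\rho_j(\xi)^2\le C16^{-j},\tag{8}
$$
the last by Minkowski's inequality.

Plancherel's identity gives $\int(1-\omega_j^2)^2dx=(2\pi)^dV_j$. As $\rho_j\le2$ implies $\omega_j\le1/2$, we obtain $\mathsf m\{\rho_j\le2\}\le CV_j$. The sets $K_j=\{\rho_j\le1\}$ thus have the required volume, and they increase to $\mathbb R^d$ by (8).

With $S=S(i,k)$, put
$$
u_j=\min\{1,(2-\rho_j)^+\},\qquad u=\frac1S\sum_{j=i}^kw_ju_j.
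$$
Then $0\le u\le1$, $u=1$ on $K_i$, and $u=0$ where $\rho_k>2$. Moreover,
$$
\int u^2dx\le\int u\,dx\le\frac CS\sum_{j=i}^kw_jV_j\le\frac{C16^k}S.\tag{9}
$$

By subadditivity, $|\nabla_\xi u_j|\le\rho_j(\xi)$. Also $\nabla_\xi u_j$ vanishes outside a set of measure $CV_j$. For $j\le l$, the bounds (8) and $V_l\ge4^{l-j}V_j$ give
$$
\mathbb E\int|\nabla_\xi u_j\,\nabla_\xi u_l|\,dx\le CV_j4^{-j-l}\le\frac{C\,2^{j-l}}{\sqrt{w_jw_l}}.
$$
Hence
$$
\mathbb E\int(\nabla_\xi u)^2dx\le\frac C{S^2}\sum_{j,l=i}^k2^{-|j-l|}\sqrt{w_jw_l}\le\frac CS.
$$

Now let $l>k$ and $x\notin K_l$. Then $\rho_k(x)>3$, so $u(x)=0$. If $u(x-\xi)\ne0$, then $\rho_l(x-\xi)\le2/3$, and so $\rho_l(\xi)>1/3$. Therefore
$$
\mathbb E\int_{K_l^c}(\nabla_\xi u)^2dx\le\mathbb P\{\rho_l(\xi)>1/3\}\int u^2dx\le\frac{C16^{k-l}}S,
$$
by (8) and (9). ∎

## Appendix C. Proof of Lemma 4.2

Put $h_j=\log(2+V_j)$ and $H_k=\sum_{j\ge0}16^{-j}h_{k+j}$. The sequence $(h_j)$ is increasing, and
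$$
h_j\le C\{j+\log^+(1/w_j)\}.\tag{10}
$$
Since $F_j\le CV_j$, inequality (7) implies
$$
S(i,k)F_i\le C\{H_k+\log(2+S(i,k))\}.\tag{11}
$$

### C.1. Case (a)

From $w_{j+1}\le4w_j$ we have
$$
\Gamma_{j+l}\le\Gamma_j+2\cdot4^lw_j\le3\cdot4^l\Gamma_j.\tag{12}
$$
Take $l=\lfloor\log_4^+(1/w_j)\rfloor$. Then $c\sqrt{j+l}\le\Gamma_{j+l}\le\Gamma_j+2$, so (10) gives $h_j\le C\Gamma_j^2$. We first strengthen this to
$$
H_n\le C\Gamma_n^2.\tag{13}
$$

By (10), the indices $j$ with $w_{n+j}>1$ contribute at most $Cn\le C\Gamma_n^2$ to $H_n$. List the other indices as $j_1<j_2<\cdots$, and put $y_s=4^{-j_s}\Gamma_{n+j_s}$. By (12),
$$
y_1\le3\Gamma_n,\qquad y_{s+1}\le y_s/4+2\cdot4^{-j_s}.
$$
Thus $\sum_sy_s\le C\Gamma_n$, and these indices contribute at most $C\sum_sy_s^2\le C\Gamma_n^2$. This proves (13).

Suppose first that $h_n^2\le\Gamma_n$ for all large $n$. Then (12) gives $H_n\le C\sqrt{\Gamma_n}$. Letting $k\to\infty$ in (11) shows that $F_i=0$.

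Otherwise there are arbitrarily large $m$ with $\Gamma_m<h_m^2$. For such $m$, let $n\ge m$ be the first index with $w_n\ge n^{-2}$. It exists because $\sum w_j=\infty$. We have $h_m\le h_n\le Cn$ by (10). Minimality of $n$ and $w_n\le4w_{n-1}$ give $\Gamma_n\le\Gamma_m+C\le Cn^2$.

Hence $H_n\le Cn^4$ by (13), and (11) with $i=k=n$ gives $F_n\le Cn^6$. Now fix $i$ and use (7) with $k=\lfloor n/2\rfloor$, splitting the sum at $k+j=n$:
$$
S(i,k)F_i\le C\log n+C16^{k-n}H_n\le C\log n.
$$
Since $S(i,k)\ge c\sqrt n$ for large $n$, we conclude that $F_i=0$.

### C.2. A summability estimate

For cases (b) and (c), suppose that $F_{i_0}>0$. For $k\ge i_0$, put
$$
\Delta_k=\sum_{j\ge1}16^{-j}\log(F_{k+j}/F_k).
$$
We claim that, for every finite $A$,
$$
\sum_{k\ge i_0:\ \Delta_k\le A}w_k<\infty.\tag{14}
$$

The sets $I_\nu=\{k\ge i_0:2^\nu\le F_k/F_{i_0}<2^{\nu+1}\}$, $\nu\ge0$, are intervals of integers. Let $i=\min I_\nu$, and let $k\in I_\nu$ satisfy $\Delta_k\le A$. Since $F_k\le2F_i$, inequality (7) shows that $y=S(i,k)F_i$ satisfies $y\le C\log(2+2y)+CA$. Thus $y\le C_A$.

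The part of the sum (14) over $I_\nu$ is therefore at most $C_A2^{-\nu}/F_{i_0}$, even if $I_\nu$ is infinite. Summing over $\nu$ proves the claim.

### C.3. Case (b)

Let $\mathcal N$ be the set of powers of two $n$ with $w_n\ge n^{-2}$. The sequence $(w_j)$ is nonincreasing, and the other powers of two contribute a finite amount to $\sum nw_n$. Cauchy condensation therefore gives $\sum_{n\in\mathcal N}nw_n=\infty$.

Fix a power of two $M$ with $(M-1)(1-\vartheta)\ge1$. For large $n\in\mathcal N$, put $m=n/M$. By (10), $h_j\le Cn$ for $j\le n$. Telescoping in $k$ gives
$$
\sum_{m/2<k\le m}\Delta_k\le\sum_{j\ge1}j16^{-j}\log\frac{F_{m+j}}{F_{i_0}}
\le Cn+C\sum_{j>n-m}j\,16^{\vartheta m-(1-\vartheta)j}\le C_1m,
$$
where $C_1$ does not depend on $n$.

At least $m/4$ indices $k\in(m/2,m]$ therefore satisfy $\Delta_k\le4C_1$. Their weights $w_k$ sum to at least $nw_n/(4M)$. These ranges are disjoint for different $n\in\mathcal N$, which contradicts (14).

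### C.4. Case (c)

Let $D=\sup_jV_{j+1}/V_j$ and $x_k=w_kF_k$. We have $H_k\le Ck$ and $w_k\le C4^k$, so (11) gives $x_k\le Ck$. Since $w_k\le D^jw_{k+j}$, inequality (7) with $i=k$ gives
$$
x_k\le C\sum_{j\ge1}16^{-j}\log(2+D^jx_{k+j})\le C_2+\sum_{j\ge1}16^{-j}x_{k+j}.
$$
For $\varepsilon>0$, the sequence $x_k-\varepsilon2^k$ attains a maximum $x^*$. At a maximizing index,
$$
x^*+\varepsilon2^k\le C_2+x^*/15+\varepsilon2^k/7,
$$
so $x^*\le15C_2/14$. Letting $\varepsilon\downarrow0$ shows that $w_kF_k\le C$ for all $k$.

If $\Delta_k>1$, then $F_{k+j}>e^{4^j}F_k$ for some $j\ge1$. For that $j$,
$$
w_k\le D^jw_{k+j}\le CD^je^{-4^j}/F_k.
$$
For a fixed $j$, at most $j$ indices $k\in I_\nu$ can satisfy $F_{k+j}>e^{4^j}F_k$, since $k+j$ must lie outside $I_\nu$. Hence
$$
\sum_{k\ge i_0:\ \Delta_k>1}w_k\le\frac C{F_{i_0}}\sum_{\nu\ge0}2^{-\nu}\sum_{j\ge1}jD^je^{-4^j}<\infty.
$$
Together with (14), this contradicts $\sum w_k=\infty$. ∎

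## Appendix D. Proof of Theorem 2.3

### D.1. The models and the dominating rule

Take radii $N_k\uparrow\infty$ and rates $\varepsilon_k\in(0,1/2]$ with $\varepsilon_{k+1}\le\varepsilon_k/2$. Let $\xi$ be a standard normal vector plus, for each level $k\ge1$, a Poisson$(\varepsilon_k)$ number of jumps uniform on the ball of radius $N_k$. All these variables are independent. Denote the volume of that ball by $v_k$.

This law is spherically symmetric and infinitely divisible, with a bounded density. By subadditivity,
$$
\mathbb E\log(1+\|\xi\|)\le C+\sum_k\varepsilon_k\log(1+N_k),\qquad
\mathbb E\|\xi\|^\delta\le C+\sum_k\varepsilon_kN_k^\delta.\tag{15}
$$
Finiteness of either sum implies $\mathcal R_U<\infty$.

The step $W$ has the same form, with normal covariance $2I$ and rates $2\varepsilon_k$. Put
$$
s_m^2=1+\sum_{k<m}\varepsilon_kN_k^2,\qquad\gamma_1(t)=\sqrt t,\qquad\gamma_2(t)=\log t.
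$$
Then $1-\chi(z)\le-\log\chi(z)\le s_m^2\|z\|^2+8\varepsilon_m$. Rescaling $z$ in (3) gives
$$
G(t)\ge c\,s_m^{-d}\gamma_d(t),\qquad2\le t\le1/\varepsilon_m,\tag{16}
$$
where $c$ depends only on $d$.

To define the rule, choose numbers $L_k>0$ and radii $0=R_0<R_1<\cdots$ with $R_{k+1}\ge2R_k$ and $2R_k<N_k$. Assign each level a type, I or II. Put
$$
B_k=\{R_{k-1}\le\|x\|<R_k\},\qquad O_k=\{\|x\|>2R_k\},\qquad
\alpha_k=\varepsilon_k(1-\varepsilon_k)\Big(1-\frac{2R_k}{N_k}\Big).
$$
Conditioning on the presence of a level-$k$ jump shows that, for every $x$,
$$
\mathbb P(x+\xi\in O_k)\ge\alpha_k,\qquad\mathbb P(x+W\in O_k)\ge2\alpha_k.\tag{17}
$$
Define
$$
a(x,y)=\sum_kL_k1_{O_k}(x)1_{B_k}(y)-\sum_{k\text{ of type I}}L_k1_{B_k}(x)1_{O_k}(y)-\sum_{k\text{ of type II}}L_k\alpha_k1_{B_k}(x),
$$
$$
q(y|x)=\frac{r(y-x)e^{a(x,y)}}{J(x)},\qquad J(x)=\int r(y-x)e^{a(x,y)}\,dy.
$$
Finally, let $c_0=0$, and for $m\ge1$ let
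$$
\bar r_m=\sup_{\|w\|\ge R_m-R_{m-1}}r(w),\qquad c_m=\bar r_m\sum_{k\le m}(e^{L_k}-1)\,\mathsf m(B_k).
$$

**Lemma D.1.** *Suppose that*

- *$L_k\le1$ and $c_{k-1}<2\alpha_k(1-e^{-L_k})$ at every level of type I;*
- *$L_k\varepsilon_k\le1$ and $c_{k-1}<\alpha_kL_k$ at every level of type II.*

*Then $\mathcal R(\theta,q)<\mathcal R_U$ for every $\theta$, provided $\mathcal R_U<\infty$.*

*Proof.* The subtracted terms in $a$ total at most one. Under $\theta$, the variables $X,Y$ are independent and identically distributed. So each level of type I contributes zero to $\mathbb E_\theta a(X,Y)$. By (17), each level of type II contributes a nonnegative amount. Thus $\mathbb E_\theta a(X,Y)\ge0$.

Let $x\in B_{m+1}$. If $x\in O_k$ and $y\in B_k$, then $k\le m$ and $\|y-x\|\ge R_m-R_{m-1}$. Also $O_{m+1}$ is disjoint from these sets $B_k$. According to the type of level $m+1$, we obtain
$$
J(x)\le1+c_m-2\alpha_{m+1}(1-e^{-L_{m+1}})\quad\text{or}\quad J(x)\le(1+c_m)e^{-\alpha_{m+1}L_{m+1}}.
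$$
In both cases $0<J(x)<1$. Therefore $\mathcal R_U-\mathcal R(\theta,q)=\mathbb E_\theta\{a(X,Y)-\log J(X)\}>0$. ∎

Let $W_m$ be $W$ with all jumps of levels $k\ge m$ removed, and let $r_m$ be its density. Separating the event that such a jump occurs gives
$$
r(w)\le r_m(w)+2\sum_{k\ge m}\varepsilon_k/v_k.\tag{18}
$$

### D.2. Part (a)

Replacing $g$ by $\max(g,\sqrt{\Lambda_d})$ for large $t$, we may assume $g(t)\to\infty$. Let all levels have type II, and let $N_0=1$. We choose $T_1,T_2,\dots$ successively and set
$$
\varepsilon_m=1/T_m,\qquad L_m=2^{-m}T_m,\qquad R_m=e^{L_m},\qquad N_m=e^{3L_m}.
$$
For $T_m$ sufficiently large, the standing requirements of D.1 hold, $N_m\ge2N_{m-1}$, and $\alpha_m\ge\varepsilon_m/2$. In particular, $\alpha_mL_m\ge2^{-m-1}$ and $L_m\varepsilon_m\le1$. The logarithmic moment is finite by (15).

The density $r_m$ is a Gaussian density convolved with a law having all exponential moments. So $r_m(w)\le C_me^{-\|w\|}$, where $C_m$ depends only on the earlier levels. Whatever the later choices, (18) gives
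$$
c_m\le C_m\big(e^{-R_m/2}+e^{-3dL_m}\big)e^{(d+1)L_m}.
$$
This tends to zero as $T_m\to\infty$. Choose $T_m$ so large that $c_m<2^{-m-2}$. Then Lemma D.1 applies.

It remains to bound $G$. Note that $s_m^2\le2N_{m-1}^2$. Define $\tau_m$ by $\gamma_d(\tau_m)=N_m^{2d}$. In both dimensions,
$$
\Lambda_d(\tau_m)=\gamma_d(12L_m)\le C\gamma_d(T_m),
$$
with an absolute constant $C$.

Let $T_m\le t\le T_{m+1}$. If $t\le\tau_m$, then (16) gives
$$
G(t)\ge G(T_m)\ge cN_{m-1}^{-d}\Lambda_d(t).
$$
Since $g=o(\Lambda_d)$ and $N_{m-1}$ is fixed before $T_m$ is chosen, we can also require $T_m$ to be so large that the right side is at least $g(t)$ for all $t\ge T_m$.

If $t>\tau_m$, then (16) at level $m+1$ gives $G(t)\ge cN_m^{-d}\gamma_d(t)\ge c\sqrt{\gamma_d(t)}$. This exceeds $g(t)$ for large $t$. Thus $G\ge g$ eventually, and the walk is recurrent.

### D.3. Part (b)

To obtain power moments, we separate the levels of type II by long runs of type I.

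**Parameters.** Fix $\zeta\in(0,1/20]$ with $\delta<1-2\zeta$. Put $\eta=\zeta/50$ and $Q=16/\eta$. Constants below depend only on $\zeta$, and $N_0$ is sufficiently large in terms of $\zeta$. Write
$$
N_k=Q_kN_{k-1},\qquad\varepsilon_k=\kappa_k/N_{k-1},\qquad R_k=(1+2\eta)N_{k-1}.
$$
The levels are arranged in consecutive blocks. A block begins with $2n+1$ levels of type I, on which
$$
L_k=\eta,\qquad Q_k=Q^{(1+\zeta)^i},\qquad i=0,1,\dots,n-1,n,n-1,\dots,1,0.
$$
We put $\kappa_1=1$, and at every later level of type I,
$$
\kappa_k=e^{7\eta}\kappa_{k-1}\frac{e^{L_{k-1}}-1}{e^\eta-1}.\tag{19}
$$
The block ends with one level $m$ of type II, at which
$$
Q_m=N_{m-1}^\zeta,\qquad\kappa_m=\kappa_{m-1}^{-2},\qquad L_m=\kappa_{m-1}^3.
$$
For each block, choose $n$ so large that
$$
e^{L_m}\le N_{m-1}^{\zeta/4},\qquad s_m^2\le3\varepsilon_{m-1}N_{m-1}^2.\tag{20}
$$

The first requirement can be met because $L_m$ is proportional to $e^{42\eta n}$, while $\log N_{m-1}\ge(1+\zeta)^n$ and $e^{42\eta}<1+\zeta$. For the second, consecutive terms $\varepsilon_kN_k^2=\kappa_kQ_kN_k$ in the run have ratio at least $Q_{k+1}^2/Q_k\ge2$, and the contribution of the earlier blocks is fixed.

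**Elementary bounds.** Put $t_k=(e^{L_k}-1)N_{k-1}$. By induction, for all $k$,
$$
Q\le Q_k\le N_{k-1}^\zeta,\qquad N_{k-1}^{-\zeta}\le\kappa_k\le N_{k-1}^\zeta,\qquad
\varepsilon_{k+1}\le\varepsilon_k/2,\qquad t_{k+1}\ge Qt_k.\tag{21}
$$
To check this, use $\varepsilon_{k+1}/\varepsilon_k=\kappa_{k+1}/(\kappa_kQ_k)$ and consider the three kinds of step.

- Inside a run, $Q_{k+1}\le Q_k^{1+\zeta}\le N_k^\zeta$ and $\kappa_{k+1}/\kappa_k=e^{7\eta}\le Q^\zeta$.
- On entering a level $m$ of type II, we have $\kappa_{m-1}\ge1$. Hence $L_m\ge1$ and $1\ge\kappa_m\ge1/L_m\ge N_{m-1}^{-\zeta}$.
- On leaving that level, (19) and (20) give $2L_m\le\kappa_{m+1}/\kappa_m\le CN_{m-1}^{\zeta/4}$ and $t_{m+1}/t_m\ge\eta N_{m-1}^{3\zeta/4}$. In particular, $\kappa_{m+1}\ge2\kappa_{m-1}$.

These bounds also show that $\kappa_k$ increases from one to infinity along the levels of type I. At a level of type II, $L_m\varepsilon_m=\kappa_{m-1}/N_{m-1}\le1$.

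**Moments and recurrence.** By (21),
$$
\varepsilon_k\le N_{k-1}^{\zeta-1}\le N_k^{2\zeta-1}\le N_k^{-0.9}.\tag{22}
$$
Thus $\mathbb E|\xi|^\delta<\infty$ by (15). At levels of type II we have $Q_{m-1}=Q$, so (20) gives $s_m^2\varepsilon_m\le3Q/\kappa_{m-1}\to0$. By (16), $G(1/\varepsilon_m)\to\infty$ along these levels. The walk is recurrent.

**The tail of $r$.** Fix any $m\ge1$ and write $N=N_{m-1}$, so that $R_m-R_{m-1}\ge(1+\eta)N$. We claim that
$$
\mathbb P\{|W_m|>(1+\eta/2)N\}\le CN^{-1.8}.\tag{23}
$$
For $m=1$, this is a Gaussian tail bound. For $m\ge2$, the probability of two or more jumps of level $m-1$ is at most $2\varepsilon_{m-1}^2\le2N^{-1.8}$. With at most one such jump, the event in (23) requires $|W_{m-1}|>\eta N/2$.

The jumps of $W_{m-1}$ have size at most $N/Q$, and $s_{m-1}^2\le CN^{1.1}$ by (22). Take $\lambda=Q(\log N)/(4N)$. The inequality $\cosh x-1\le x^2e^{|x|}/2$ gives
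$$
\log\mathbb Ee^{\lambda W_{m-1}}\le\lambda^2s_{m-1}^2N^{1/4}\le1.
$$
Hence $\mathbb P(|W_{m-1}|>\eta N/2)\le2eN^{-Q\eta/8}=2eN^{-2}$, which proves (23).

Convolutions of symmetric unimodal densities on $\mathbb R$ are symmetric unimodal [12], and so are their mixtures. Thus $r_m$ is nonincreasing on $[0,\infty)$, and (23) gives $r_m(w)\le CN^{-2.8}$ for $|w|\ge(1+\eta)N$.

By (21), $\varepsilon_m/N_m\ge N^{-2.1}$ and $\sum_{k\ge m}\varepsilon_k/N_k\le(1+\eta/2)\varepsilon_m/N_m$. Since $v_k=2N_k$ and $N_0$ is large, (18) yields
$$
\bar r_m\le e^\eta\varepsilon_m/N_m.
$$

**Domination.** By (21),
$$
\sum_{k\le m}(e^{L_k}-1)\,\mathsf m(B_k)\le2(1+2\eta)\sum_{k\le m}t_k\le2e^{3\eta}t_m.
$$
Also $2R_k/N_k\le\eta/4$ and $\varepsilon_k\le\eta/4$. Therefore, for $m\ge1$,
$$
c_m\le\frac{2e^{4\eta}\kappa_m(e^{L_m}-1)}{N_m},\qquad\alpha_{m+1}\ge\frac{e^{-\eta}\kappa_{m+1}}{N_m}.
$$
If level $m+1$ has type I, then (19) gives
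$$
2\alpha_{m+1}(1-e^{-\eta})\ge\frac{2e^{5\eta}\kappa_m(e^{L_m}-1)}{N_m}>c_m.
$$
If it has type II, then $L_m=\eta\le10^{-3}$ and
$$
\alpha_{m+1}L_{m+1}\ge\frac{e^{-\eta}\kappa_m}{N_m}>c_m.
$$
The condition at level one holds because $c_0=0$. Lemma D.1 completes the proof. ∎
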